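\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Krylov solvability under relative perturbations]
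{A sharp criterion for Krylov solvability under relative perturbations of normal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inverse linear problem $Af=g$ on Hilbert space is Krylov solvable when its solution is a limit of linear combinations of $g,Ag,A^2g,\dots$. For an ill-posed problem, solvability for all data is always destroyed by some arbitrarily small additive perturbation. We therefore consider relative perturbations $A=(\one+S)N$, with $\one+S$ invertible. For every bounded injective normal $N$, and more generally every subnormal $N$ with dense range, we determine exactly when Krylov solvability is stable for $S$ in the Schatten class $\fS_p$, $2\leqslant p\leqslant\infty$. The criterion is a Wiener-type condition at the origin on the unbounded component of the resolvent set. If it holds, every perturbed problem is Krylov solvable. If it fails, an arbitrarily small perturbation makes some non-zero solution orthogonal to its Krylov subspace. In particular, all relative Hilbert--Schmidt perturbations of injective compact normal operators are Krylov solvable, and no larger ideal has this property. For such perturbations with $\|S\|_{\mathrm{op}}<1$, and for $f\in\ran A$, we also bound the approximation error in terms of the singular values of $A$.
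\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many algorithms for a linear equation $Af=g$ on a complex Hilbert space $\cH$ build their approximants by applying $A$ repeatedly to the datum. Such approximants can converge to $f$ only if $f$ lies in the closure of the `\emph{Krylov subspace}'
\[
 \cK(A,g)\;:=\;\mathrm{span}\{A^kg\,|\,k\in\mathbb{N}_0\}\,.
\]
In that case the problem is called `\emph{Krylov solvable}' \cite{CMN}. In this work $A$ is bounded and injective, and we say that \emph{the operator $A$ is Krylov solvable} when the problem is so for every $g\in\ran A$. The bilateral shift shows that even a unitary operator need not be Krylov solvable. Three basic classes are known to have the property.
\begin{itemize}
 \item[(I)] Injective self-adjoint operators \cite{CMN}, the positive case going back to Nemirovskiy and Polyak \cite{NP}.
 \item[(II)] Injective compact normal operators \cite{Caruso-normal}; see also Wermer \cite{Wermer}.
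 \item[(III)] Operators of $\mathscr{K}$-class, for which the origin lies in the unbounded component of the resolvent set \cite{CMN,Caruso-Banach}.
\end{itemize}

Caruso and Michelangeli \cite{CM} began the study of Krylov solvability when the problem is perturbed. They showed that it can be gained or lost along norm limits, and that the $\mathscr{K}$-class is open. They then proposed the programme of finding the classes of operators and perturbations for which Krylov solvability is stable \cite[Sect.~8]{CM}.

Operators of $\mathscr{K}$-class are boundedly invertible, and their stability has no direct analogue for ill-posed problems. Indeed, if $N$ is injective and not surjective, there are unit vectors $y\notin\ran N$ with $\|N^*y\|$ arbitrarily small. The operator $A:=(\one-|y\rangle\langle y|)N$ is injective and lies at distance $\|N^*y\|$ from $N$, yet $y\perp\cK(A,Ay)$.

One should therefore measure the perturbation against the operator itself, and consider `\emph{relative perturbations}'
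\begin{equation}\label{eq:relative}
 A\;=\;(\one+S)N\,,\qquad \one+S\ \textrm{ invertible}\,.
\end{equation}
They describe errors proportional to the output, and also the effect of a preconditioner.

We solve the stability problem for \eqref{eq:relative} when $N$ is normal and injective, or subnormal with dense range, and $S$ ranges over a Schatten class $\fS_p$ with $2\leqslant p\leqslant\infty$. Theorem \ref{thm:main} gives a necessary and sufficient condition, which depends only on the unbounded component $G$ of the resolvent set of $N$. For $p=2$ it reads
\[
 \int_{G\cap\{|\lambda|<1\}}\frac{\ud^2\lambda}{|\lambda|^2}\;=\;\infty\,.
\]
This one condition covers (I), (II), and the normal operators in (III), together with all their relative Hilbert--Schmidt perturbations. Theorem \ref{thm:compact} shows that $\fS_2$ is the largest ideal that works for all operators of class (II), and gives an error estimate in that setting.

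The closest earlier results concern compact $N$, for which \eqref{eq:relative} with compact $S$ is called a weak perturbation. An injective compact operator is Krylov solvable if it admits spectral synthesis, that is, if each of its invariant subspaces is spanned by root vectors. The classical theory of completeness and synthesis for weak perturbations, due to Keldysh, Matsaev, and Markus \cite{GK,Markus}, is centred on spectra lying on finitely many rays. Baranov \cite{Baranov} removed this restriction for rank-one perturbations of normal operators that belong to a Schatten class. Here there is no assumption on the location of the spectrum, on the decay of the eigenvalues, or on compactness of $N$. For boundedly invertible operators, the effect of compact perturbations on Krylov methods is studied in \cite{Nevanlinna,Moret,Blechta}. Products of singular values were used to bound residuals in \cite{Moret} and, for ill-posed problems, in \cite{Novati}; our estimate concerns the distance to the solution.

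The results are stated in Section \ref{sec:results}. Sections \ref{sec:HS} and \ref{sec:p} prove persistence. For $p=2$ the tool is an inequality between volumes on finite-dimensional Krylov subspaces. We combine it with the device of adding shifts in the resolvent set, which comes from the Berger--Shaw theorem and Voiculescu's extension of it \cite{BS,Voiculescu}. (Logarithmic area integrals also occur in the Carey--Pincus description of the point spectrum of seminormal operators; see \cite{MP}.) Sections \ref{sec:model} and \ref{sec:loss} prove the converse, by placing a sampled space of meromorphic functions inside $N$. This construction uses Vitushkin's localisation scheme \cite[Chapt.~VIII]{Gamelin}, and was suggested by the relation between area and Hankel operators on Bergman spaces \cite{AFJP}.

\medskip

\textbf{Notation.} Scalar products are anti-linear in the first entry, and $|\psi\rangle\langle\varphi|$ is the map $x\mapsto\langle\varphi,x\rangle\psi$. The orthogonal projection onto a closed subspace $M$ is $P_M$. We write $\cK_n(A,g):=\mathrm{span}\{A^kg\,|\,0\leqslant k<n\}$. Singular values $s_1(X)\geqslant s_2(X)\geqslant\cdots$ are counted with multiplicity, $\|\cdot\|_p$ is the norm of $\fS_p$, and $\fS_\infty$ is the class of compact operators with the norm $\|\cdot\|_{\mathrm{op}}$. Open discs are denoted by $D(z,r)$, area measure by $\ud^2z$, and $\jb{z}:=1+|z|$. The constant $C$ may change from line to line.

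\section{Krylov solvability along relative perturbations}\label{sec:results}

Given $N\in\mathcal{B}(\cH)$, let $G$ be the unbounded component of $\C\setminus\sigma(N)$, and set
\[
 \beta(\lambda)\;:=\;\min\Big\{1,\frac{\dist(\lambda,\partial G)}{|\lambda|}\Big\}\,,\qquad\lambda\in G\setminus\{0\}\,.
\]
For $2\leqslant p<\infty$ consider the condition
\begin{equation}\tag{$\mathrm{D}_p$}
 \int_{G\cap\{|\lambda|<1\}}\beta(\lambda)^{p-2}\,\frac{\ud^2\lambda}{|\lambda|^2}\;=\;\infty\,,
\end{equation}
and for $p=\infty$ the condition
\begin{equation}\tag{$\mathrm{D}_\infty$}
 \inf_n\beta(\lambda_n)>0\quad\textrm{for some sequence $\lambda_n\to0$ in $G\setminus\{0\}$}\,.
\end{equation}

Recall that an operator is subnormal when it is the restriction of a normal operator to an invariant subspace. A subnormal $N$ with dense range is injective, because $\ker N\subset\ker N^*$.

\begin{theorem}\label{thm:main}
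Let $N\in\mathcal{B}(\cH)$ be normal and injective or, more generally, subnormal with dense range. Let $2\leqslant p\leqslant\infty$.
\begin{itemize}
 \item[(i)] If $(\mathrm{D}_p)$ holds, then $(\one+S)N$ is Krylov solvable for every $S\in\fS_p$ such that $\one+S$ is invertible.
 \item[(ii)] If $(\mathrm{D}_p)$ fails, then for every $\varepsilon\in(0,1)$ there are $S\in\fS_p$ with $\|S\|_p<\varepsilon$ and a vector $f\neq0$ such that $f\perp\cK(A,Af)$, where $A:=(\one+S)N$.
\end{itemize}
\end{theorem}

Thus, stability under small perturbations in $\fS_p$ already implies stability under all of them, and neither the spectral measure nor the multiplicity plays any role. The theorem applies equally to $N(\one+S)$, which is similar to $(\one+S)N$, with `$f\notin\overline{\cK(A,Af)}$' in place of orthogonality.

\begin{theorem}\label{thm:compact}
Let $\cH$ be separable and infinite-dimensional.
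\begin{itemize}
 \item[(i)] Let $N$ be compact, normal, and injective, and let $S\in\fS_2$ with $\one+S$ invertible. Then $A:=(\one+S)N$ is Krylov solvable.
 \item[(ii)] If in addition $\|S\|_{\mathrm{op}}<1$, $f=Ah$, and $g=Af$, then for all $n\in\mathbb{N}_0$
 \[
  \dist\big(f,\cK_n(A,g)\big)\;\leqslant\;C_S\,\|h\|\,\big(s_1(A)\cdots s_{n+1}(A)\big)^{\frac{1}{n+1}}\,,
 \]
 where $C_S:=\frac{1+\|S\|_{\mathrm{op}}}{1-\|S\|_{\mathrm{op}}}\det(\one-S^*S)^{-1/2}$.
 \item[(iii)] For every compact $S_0\notin\fS_2$ there are an injective compact normal $N$ and a compact $S$, with $\|S\|_{\mathrm{op}}<1$ and $s_n(S)\leqslant s_n(S_0)$ for all $n$, such that $(\one+S)N$ is not Krylov solvable. Hence (i) fails for every two-sided ideal not contained in $\fS_2$.
\end{itemize}
\end{theorem}

Part (i) is a special case of Theorem \ref{thm:main}(i), since for compact $N$ the complement of $G$ is countable. When $s_n(A)$ is of order $n^{-\alpha}$, the bound in (ii) is of order $n^{-\alpha}$ too. This is the worst-case order of the truncated singular value expansion on the same class of solutions.

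\begin{example}
If $G$ contains a truncated open sector with vertex at the origin, then $(\mathrm{D}_\infty)$ holds. This is the case for self-adjoint operators and for the $\mathscr{K}$-class. If instead $0\notin\overline{G}$, as for the bilateral shift, then every $(\mathrm{D}_p)$ fails.
\end{example}

\begin{example}
The inverse of the Cauchy--Riemann operator on mean-zero functions on the two-torus is normal, with eigenvalues proportional to $(k_1+\ii k_2)^{-1}$, $k\in\mathbb{Z}^2\setminus\{0\}$. Here $\beta(\lambda)\leqslant C|\lambda|$. Krylov solvability is therefore stable in $\fS_2$, and unstable in $\fS_p$ for every $p>2$.
\end{example}

\begin{example}
Let $a>0$, and let $N$ be injective and normal with
\[
 \sigma(N)\;=\;\{0\}\cup\big\{te^{\ii\theta}\,\big|\,0<t\leqslant e^{-2},\ |\log t|^{-a}\leqslant|\theta|\leqslant\pi\big\}\,,
\]
a disc from which a cusp has been removed. In the cusp, $\beta\leqslant C|\log t|^{-a}$, with a matching lower bound on its middle half. So $(\mathrm{D}_p)$ holds if and only if $p\leqslant1+1/a$, and every exponent in $[2,\infty)$ occurs as an exact threshold.
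\end{example}

\begin{remark}\label{rem:subnormal}
It suffices to prove Theorem \ref{thm:main}(i) for normal $N$. Indeed, let $\widehat{N}$ be the minimal normal extension of $N$. Then $\sigma(N)$ is the union of $\sigma(\widehat{N})$ and some bounded components of its complement \cite[Chapt.~II]{Conway-sub}, so $G$ is unchanged. The reducing subspace $\overline{\ran\widehat{N}}$ contains $\overline{\ran N}=\cH$, so $\widehat{N}$ is injective by minimality. Finally, $(\one+S\oplus\mathbbm{O})\widehat{N}$ extends $(\one+S)N$.
\end{remark}

\section{Persistence under Hilbert--Schmidt perturbations}\label{sec:HS}

Throughout this Section $S\in\fS_2$, $B:=\one+S$ is invertible, and $A:=BN$.

\subsection{Preliminary properties of volumes}~

For an operator $X$ and a subspace $E$ with orthonormal basis $d_1,\dots,d_n$, set
\[
 \vol(X|E)\;:=\;\|Xd_1\wedge\cdots\wedge Xd_n\|\;=\;\det\big(P_EX^*X|_E\big)^{1/2}\,,
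\]
with $\vol(X|\{0\}):=1$. For injective $Y$ one has $\vol(XY|E)=\vol(X|YE)\vol(Y|E)$. For a unit vector $v\perp E$,
\begin{equation}\label{eq:height}
 \vol(X|E\oplus\C v)\;=\;\vol(X|E)\,\dist(Xv,XE)\,.
\end{equation}
Moreover, for arbitrary $x_1,\dots,x_n\in\cH$,
\begin{equation}\label{eq:dual}
 \|P_EXx_1\wedge\cdots\wedge P_EXx_n\|\;\leqslant\;\vol(X^*|E)\,\|x_1\wedge\cdots\wedge x_n\|\,,
\end{equation}
because the left side equals $|\langle X^*d_1\wedge\cdots\wedge X^*d_n,x_1\wedge\cdots\wedge x_n\rangle|$. For normal $N$ one has $\vol(N^*|E)=\vol(N|E)$.

We apply these facts to the subspaces $K_n:=\cK_n(A,f)$ generated by the \emph{solution}, so that $\cK_n(A,g)=AK_n\subset K_{n+1}$. If $f\notin AK_n$, then $\dim K_{n+1}=n+1$. Otherwise $K_{n+1}=K_n$ would be invariant, and the injective map $A$ would send it onto itself.

\begin{proof}[Proof of Theorem \ref{thm:compact}(ii)]
Set $\epsilon_k:=\dist(f,AK_k)$ and $v_k:=\vol(A|K_k)$, and assume $\epsilon_n>0$. Fix $k\leqslant n$ and write $E:=K_{k+1}$. Apply \eqref{eq:dual} with $X=N=B^{-1}A$ to the vector $h$ together with an orthonormal basis of $K_k$. The images of these vectors under $A$ lie in $E$ and span the volume $\epsilon_kv_k$. Hence
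\begin{equation}\label{eq:rate1}
 \vol(P_EB^{-1}|E)\,\epsilon_kv_k\;\leqslant\;\|h\|\vol(N|E)\;=\;\|h\|\vol(B^{-1}|AE)\,v_{k+1}\,.
\end{equation}
For $x\in B^{-1}E$ one has $\dist(x,E)\leqslant\|Sx\|$, that is, $\|P_Ex\|^2\geqslant\langle x,(\one-S^*S)x\rangle$. Therefore
\[
 \vol(P_EB^{-1}|E)\;\geqslant\;\det(\one-S^*S)^{1/2}\vol(B^{-1}|E)\,.
\]
The spaces $E$ and $AE$ share the hyperplane $AK_k$, so \eqref{eq:height} gives
\[
 \vol(B^{-1}|AE)\;\leqslant\;\|B\|_{\mathrm{op}}\|B^{-1}\|_{\mathrm{op}}\vol(B^{-1}|E)\,.
\]
Thus \eqref{eq:rate1} yields $\epsilon_k\leqslant C_S\|h\|\,v_{k+1}/v_k$. Multiply these inequalities for $k=0,\dots,n$, and use $\epsilon_n\leqslant\epsilon_k$ and $v_{n+1}\leqslant s_1(A)\cdots s_{n+1}(A)$.
\end{proof}

\subsection{Lack of solvability forces finite logarithmic area}~

We use the regularised determinant $\det_2(\one+X)$. It is continuous in $X\in\fS_2$, it is non-zero when $\one+X$ is invertible, and it equals $\det(\one+X)e^{-\tr X}$ for $X$ of finite rank \cite[Chapt.~IV]{GK}. The next lemma does not require normality.

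\begin{lemma}\label{lem:volume}
Let $N\in\mathcal{B}(\cH)$ be injective with dense range. Set $M:=\overline{\cK(A,f)}$ and $M_1:=\overline{\cK(A,Af)}$, and assume $f\notin M_1$. There is a finite-rank operator $\Psi\neq\mathbbm{O}$ on $\cH$ such that
\[
 \Gamma\;:=\;P_M(B^{-1}P_{M_1}+N\Psi)|_M
\]
is invertible on $M$. For every such $\Psi$,
\[
 \liminf_{n\to\infty}\frac{\vol(N^*|K_{n+1})}{\vol(N|K_n)}\;\geqslant\;c\;:=\;
 \frac{|\det_2\Gamma|\;e^{-1-\|N\Psi\|_1-\frac12\|B^{-1}-\one\|_2^2}}{\|\Psi\|_{\mathrm{op}}(1+\|\Psi A\|_{\mathrm{op}})^{\operatorname{rank}\Psi}}\;>\;0\,.
\]
\end{lemma}

\begin{proof}
Let $S':=B^{-1}-\one\in\fS_2$. Since $M_1$ has codimension one in $M$, the operator $P_MB^{-1}P_{M_1}|_M$ is a non-invertible Hilbert--Schmidt perturbation of the identity. It becomes invertible after adding a suitable finite-rank operator on $M$. As $P_MN$ has dense range in $M$, that operator is a norm limit of finite-rank operators $P_MN\Psi|_M$. This gives $\Psi$.

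Set $P_n:=P_{K_{n+1}}$ and $Q_n:=P_{AK_n}$, and let $y_n$ be the normalisation of $f-Q_nf$. Then $P_n-Q_n=|y_n\rangle\langle y_n|$, and $y_n$ converges to a unit vector of $M\ominus M_1$. Define $\Gamma_n:=P_n(B^{-1}Q_n+N\Psi)|_{K_{n+1}}$. The operators
\[
 \Gamma_n-\one\;=\;P_nS'Q_n-|y_n\rangle\langle y_n|+P_nN\Psi P_n\,,
\]
extended by zero, converge in $\fS_2$ to $\Gamma-\one$. Hence $\det_2\Gamma_n\to\det_2\Gamma$. With $\tau_n:=\operatorname{Re}\tr(Q_nS'Q_n)$,
\[
 |\det\Gamma_n|\;\geqslant\;|{\det}_2\Gamma_n|\,e^{\tau_n-1-\|N\Psi\|_1}\,,\qquad
 \vol(B^{-1}|AK_n)\;\leqslant\;e^{\tau_n+\frac12\|S'\|_2^2}\,.
\]
The second bound follows from $\det(\one+X)\leqslant e^{\tr X}$ for $X=Q_n(S'+S'^*+S'^*S')Q_n$.

Let $d_1,\dots,d_n$ be an orthonormal basis of $K_n$. Then
\[
 P_nN\Psi y_n\;=\;\Gamma_ny_n\,,\qquad P_nN(\one+\Psi A)d_i\;=\;\Gamma_nAd_i\,.
\]
At most $\operatorname{rank}\Psi$ singular values of $(\one+\Psi A)|_{K_n}$ exceed $1$. So \eqref{eq:dual} gives
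\[
 |\det\Gamma_n|\vol(A|K_n)\;\leqslant\;\vol(N^*|K_{n+1})\,\|\Psi\|_{\mathrm{op}}(1+\|\Psi A\|_{\mathrm{op}})^{\operatorname{rank}\Psi}\,.
\]
Divide by $\vol(N|K_n)=\vol(B^{-1}|AK_n)\vol(A|K_n)$. The factors $e^{\tau_n}$ cancel, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) for $p=2$]
Let $N$ be normal and injective (Remark \ref{rem:subnormal}), and suppose that $f\notin\overline{\cK(A,Af)}$. Take $\Psi$, $\Gamma$, $c$ from Lemma \ref{lem:volume}. We show that $(\mathrm{D}_2)$ fails.

As $A-N$ is compact, $\sigma(A)\cap G$ is discrete in $G$, and $G\setminus\sigma(A)$ is connected. Consider finitely many disjoint closed discs, with centres $\lambda_j$ and radii $r_j$, inside
\[
 G'\;:=\;\{\lambda\in G\setminus\sigma(A)\,|\,0<|\lambda|<1\}\,.
\]
Let $R$ be the right shift on $\ell^2(\mathbb{N})$. Let $Z:=\bigoplus_j(\lambda_j+r_jR)$ act on $\cH':=\bigoplus_j\ell^2(\mathbb{N})$, and let $e_j$ be the first basis vector of the $j$-th summand. The operator $Z$ is an invertible contraction whose spectrum is the union of the discs. Set
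\[
 \widetilde{N}:=N\oplus Z\,,\quad \widetilde{B}:=B\oplus\one\,,\quad\widetilde{A}:=A\oplus Z\,,\quad\widetilde{f}:=f\oplus{\textstyle\sum_je_j}\,.
\]
Removing the discs from $G\setminus\sigma(A)$ leaves a connected neighbourhood of infinity. By Runge's theorem, the projections onto the single summands are thus norm limits of polynomials in $\widetilde{A}$. It follows that the closed Krylov subspaces generated by $\widetilde{f}$ and by $\widetilde{A}\widetilde{f}$ are $M\oplus\cH'$ and $M_1\oplus\cH'$. Lemma \ref{lem:volume} therefore applies to the enlarged problem with $\Psi\oplus\mathbbm{O}$ and $\Gamma\oplus\one$, hence \emph{with the same constant $c$}. Write $\widetilde{K}_n:=\cK_n(\widetilde{A},\widetilde{f})$. Together with \eqref{eq:height}, the lemma gives
\begin{equation}\label{eq:upper}
 \limsup_{n\to\infty}\frac{\vol(\widetilde{N}|\widetilde{K}_{n})}{\vol(\widetilde{N}^*|\widetilde{K}_{n})}\;\leqslant\;\frac{\max\{1,\|N\|_{\mathrm{op}}\}}{c}\,.
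\end{equation}

Now $\|\widetilde{N}x\|\geqslant\|\widetilde{N}^*x\|>0$ for $x\neq0$. On any finite-dimensional $E$, the eigenvalues of the form $\|\widetilde{N}x\|^2$ relative to the form $\|\widetilde{N}^*x\|^2$ are thus at least $1$. By interlacing, the ratio $\vol(\widetilde{N}|E)/\vol(\widetilde{N}^*|E)$ increases with $E$. Compare $\widetilde{K}_n$ with the span of the vectors $P_{\widetilde{K}_n}e_j$, which converge to $e_j$. The left side of \eqref{eq:upper} is then at least
\[
 \prod_j\frac{\|Ze_j\|}{\|Z^*e_j\|}\;=\;\prod_j\Big(1+\frac{r_j^2}{|\lambda_j|^2}\Big)^{1/2}\,.
\]
So $\sum_jr_j^2/|\lambda_j|^2$ is bounded independently of the family of discs.

Take a Whitney decomposition of $G'$ into squares whose diameters do not exceed their distances from $\C\setminus G'$, and hence from $0$. In each square take the concentric disc with radius one third of the side. The bound just proved gives $\int_{G'}|\lambda|^{-2}\ud^2\lambda<\infty$. Since $G'$ differs from $G\cap\{|\lambda|<1\}$ by a countable set, $(\mathrm{D}_2)$ fails.
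\end{proof}

\section{Persistence beyond the Hilbert--Schmidt class}\label{sec:p}

For $p>2$, lack of solvability can be turned into a pointwise lower bound on the resolvent, which is then integrated one scale at a time.

\begin{lemma}\label{lem:pencil}
Let $A$ be as in \eqref{eq:relative}, with $N$ injective and $S\in\fS_p$. If $A$ is not Krylov solvable, there is $X\in\fS_p$ with $\|\lambda X(\lambda-N)^{-1}\|_{\mathrm{op}}\geqslant1$ for all $\lambda\in G$.
\end{lemma}

\begin{proof}
There are $f,y$ with $\langle y,f\rangle=1$ and $y\perp\cK(A,Af)$. For large $|\lambda|$ the vector $u:=(\lambda-A)^{-1}f$ satisfies $\langle y,u\rangle=1/\lambda$, whence $Au=\lambda(\one-|f\rangle\langle y|)u$. With
\[
 X\;:=\;\one-(\one+S)^{-1}(\one-|f\rangle\langle y|)\;\in\;\fS_p
\]
this reads $(\lambda-N)u=\lambda Xu$. So $\one-\lambda X(\lambda-N)^{-1}$ is non-invertible for all large $|\lambda|$. By the analytic Fredholm theorem it is non-invertible throughout $G$.
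\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) for $p>2$]
Let $N$ be normal and injective, suppose that $A$ is not Krylov solvable, and take $X$ from Lemma \ref{lem:pencil}.

If $(\mathrm{D}_\infty)$ held, the adjoints of $\lambda_n(\lambda_n-N)^{-1}$ would tend strongly to zero, by dominated convergence. As $X$ is compact, this contradicts the lemma.

Let now $2<q<p<\infty$ and $\Theta:=2+4\|X\|_{\mathrm{op}}$. For $\lambda\in G\setminus\{0\}$ and $\mu\in\sigma(N)$ set
\[
 \phi_\lambda(\mu)\;:=\;\frac{|\lambda|}{|\lambda-\mu|}\quad\textrm{if }\tfrac12|\lambda|\leqslant|\mu|\leqslant\Theta|\lambda|\,,\qquad\phi_\lambda(\mu):=0\quad\textrm{otherwise}\,.
\]
The spectral region $|\mu|>\Theta|\lambda|$ contributes at most $\frac14$ to the norm of $\lambda X(\lambda-N)^{-1}$. The region $|\mu|<\frac12|\lambda|$ contributes at most $2\|X\mathbf{1}_{D(0,|\lambda|/2)}(N)\|_{\mathrm{op}}$, which vanishes as $\lambda\to0$. Hence there is $\varepsilon_0>0$ with $\|X\phi_\lambda(N)\|_{\mathrm{op}}\geqslant\frac12$ for $\lambda\in G$, $0<|\lambda|<\varepsilon_0$.

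For $t\in\{\frac12,\frac14,\dots\}$ let $G_t$ be the set of such $\lambda$ with $t<\beta(\lambda)\leqslant2t$, and let $X_t:=|X|\mathbf{1}_{(t/4,\infty)}(|X|)$. On $G_t$ one has $\phi_\lambda\leqslant1/t$, so $\|X_t\phi_\lambda(N)\|_{\mathrm{op}}\geqslant\frac14$. The Lieb--Thirring inequality \cite{LT} states that $\|Y_1Y_2\|_q^q\leqslant\tr(Y_1^qY_2^q)$ for positive operators and $q\geqslant2$. It gives
\[
 4^{-q}\;\leqslant\;\tr\big(X_t^q\,\phi_\lambda(N)^q\big)\,,\qquad\lambda\in G_t\,.
\]
For $\mu\in\sigma(N)\setminus\{0\}$,
\[
 \int_{G_t}\phi_\lambda(\mu)^q\,\frac{\ud^2\lambda}{|\lambda|^2}\;\leqslant\;(2|\mu|)^{q-2}\int_{|\lambda-\mu|\geqslant t|\mu|/\Theta}\frac{\ud^2\lambda}{|\lambda-\mu|^q}\;\leqslant\;Ct^{2-q}\,.
\]
Therefore $\int_{G_t}|\lambda|^{-2}\ud^2\lambda\leqslant Ct^{2-q}\tr X_t^q$, and
\[
 \sum_t\int_{G_t}\beta^{p-2}\,\frac{\ud^2\lambda}{|\lambda|^2}\;\leqslant\;C\sum_ns_n(X)^q\sum_{t<4s_n(X)}t^{p-q}\;\leqslant\;C\|X\|_p^p\,.
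\]
So $(\mathrm{D}_p)$ fails.
\end{proof}

\section{A model for the loss of Krylov solvability}\label{sec:model}

Fix an open set $\Omega\subset\C$ with $0\in\Omega$, and a function $\rho:\C\to[0,\infty)$ such that
\begin{equation}\label{eq:rho}
 \rho\textrm{ is $1$-Lipschitz}\,,\quad\rho(z)\leqslant\jb{z}\,,\quad\rho>0\textrm{ on }\Omega\,,\quad\rho=0\textrm{ on }\partial\Omega\,.
\end{equation}
We associate with them a diagonal operator $N_0$ with boundedly many eigenvalues for each disc of a cover of $\Omega$ at scale $\rho$. The variable $z$ stands for $1/\overline{\lambda}$.

\subsection{A space of meromorphic functions}~

Let $r:=\rho/100$. Choose $z_1\in\Omega$ with $0<|z_1|<r(z_1)/10$. Complete it to a maximal family $(z_j)$ in $\Omega$ for which the discs $D(z_j,r_j/4)$ are disjoint, where $r_j:=r(z_j)$. The closed discs $D_j:=\overline{D(z_j,r_j)}$ lie in $\Omega$, and by maximality the discs $D(z_j,\frac35r_j)$ cover $\Omega$.

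Write $k\sim j$ when $|z_k-z_j|\leqslant2(r_j+r_k)$. In that case $r_k/r_j$ and $\jb{z_k}/\jb{z_j}$ lie in $[\frac{49}{51},\frac{51}{49}]$. The number of $k\sim j$ is thus bounded by an absolute constant, and the cover is locally finite and countably infinite. Take a smooth partition of unity $(\chi_j)$ on $\Omega$ with
\[
 \chi_j\geqslant0\,,\quad\operatorname{supp}\chi_j\subset D_j\,,\quad|\nabla\chi_j|\leqslant C/r_j\,,\quad\chi_j=1\textrm{ on }D(z_j,r_j/5)\,.
\]
Set
\[
 \delta_j:=\frac{r_j}{\jb{z_j}}\,,\qquad w_j:=\frac{r_j^2}{\jb{z_j}^3}\,,\qquad D_j^\circ:=D_j\setminus\bigcup_kD(z_k,r_k/10)\,.
\]
Then $\sum_jw_j^2\leqslant C\int\jb{z}^{-4}\ud^2z<\infty$. By the choice of $z_1$, the centres $z_j$ and the sets $D_j^\circ$ stay away from the origin, so $\jb{z}\leqslant C|z|$ on them.

Let $\cA$ be the space of meromorphic functions on $\Omega$ whose poles are among the $z_j$ and have order at most $4$. For a positive sequence $W=(W_j)$ define
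\[
 |H|_j:=\sup_{D_j^\circ}|H|\,,\quad\|H\|_W^2:=\sum_jW_j^2|H|_j^2\,,\quad\cA_W:=\{H\in\cA\,|\,\|H\|_W<\infty\}\,.
\]
In a weight, $\jb{z}$ stands for the sequence $(\jb{z_j})$. By the maximum principle,
\begin{equation}\label{eq:maxprinc}
 |H(z)|\;\leqslant\;\Big(\frac{r_k}{10|z-z_k|}\Big)^4|H|_k\,,\qquad H\in\cA\,,\ z\in D(z_k,r_k/10)\,.
\end{equation}
Hence $\cA_W$ is a Banach space, on which $H\mapsto H(0)$ is continuous.

Let $\cR_n$ be the space of rational functions that vanish at infinity and whose poles are among $z_1,\dots,z_n$, with order at most $4$. Let $\cR:=\bigcup_n\cR_n$. As $\sum_jw_j^2<\infty$, the constant function $\mathbf{1}$ belongs to $\cA_w$, and $\cR\subset\cA_{w\jb{z}}\subset\cA_w$.

The first lemma allows one to multiply, approximately, by a slowly varying sequence. For a complex sequence $b=(b_j)$ let $\operatorname{osc}_j(b):=\max_{k\sim j}|b_k-b_j|$.

\begin{lemma}\label{lem:multiply}
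Let $W_j=w_j\psi_j$, where $0<\psi_k\leqslant\psi_j\max\{1,\jb{z_k}/\jb{z_j}\}$ for all $j,k$. Let $H\in\cA$ and $a_j:=\operatorname{osc}_j(b)|H|_j$, and assume $\sum_jW_j^2a_j^2<\infty$. There is $H^b\in\cA$, independent of the choice of such $W$, with
\[
 \sum_jW_j^2\,|H^b-b_jH|_j^2\;\leqslant\;C\sum_jW_j^2a_j^2
\]
for an absolute constant $C$. If $b$ is finitely supported, then $H^b\in\cR$.
\end{lemma}

\begin{proof}
Let $\widetilde{b}:=\sum_jb_j\chi_j$. On $D_j$ one has $|\widetilde{b}-b_j|\leqslant\operatorname{osc}_j(b)$ and $|\overline{\partial}\,\widetilde{b}|\leqslant C\operatorname{osc}_j(b)/r_j$. As $\widetilde{b}$ is constant on each $D(z_k,r_k/5)$, the function $h_j:=\chi_jH\,\overline{\partial}\,\widetilde{b}$ is smooth, supported in $D_j^\circ$, and bounded by $Ca_j/r_j$. Let $c_j:=0$ if $|z_j|\geqslant1$ and $c_j:=3$ otherwise, and set
\[
 u_j(z)\;:=\;\frac1\pi\int\frac{h_j(\zeta)}{z-\zeta}\Big(\frac{z-c_j}{\zeta-c_j}\Big)^3\Big(\frac{\zeta-z_j}{z-z_j}\Big)^4\ud^2\zeta\,.
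\]
Then $\overline{\partial}u_j=h_j$ on $\C\setminus\{z_j\}$. Moreover $u_j$ vanishes at infinity and has at most a pole of order $4$ at $z_j$.

Let $d_{jk}:=r_j+r_k+|z_j-z_k|$. The Lipschitz bound on $r$ gives $d_{jk}\leqslant C(r_j+|z-z_j|)$ for $z\in D_k$. Therefore
\[
 |u_j|_k\;\leqslant\;Ca_j\Big(\frac{\jb{z_k}}{\jb{z_j}}\Big)^3\Big(\frac{r_j}{d_{jk}}\Big)^5\,.
\]
Since $\psi_k/\psi_j\leqslant1+|z_k-z_j|/\jb{z_j}\leqslant d_{jk}/r_j$, it follows that
\[
 W_k|u_j|_k\;\leqslant\;C\kappa_{jk}W_ja_j\,,\qquad\kappa_{jk}\;:=\;r_j^2r_k^2\,d_{jk}^{-4}\,.
\]
The matrix $\kappa$ is symmetric. By disjointness of the discs $D(z_k,r_k/4)$,
\[
 \sum_k\kappa_{jk}\;\leqslant\;Cr_j^2\int\frac{\ud^2z}{(r_j+|z-z_j|)^4}\;\leqslant\;C\,.
\]
By Schur's test, $\kappa$ is bounded on $\ell^2$. So $u:=\sum_ju_j$ converges uniformly on each $D_k^\circ$, and $\|u\|_W^2\leqslant C\sum_jW_j^2a_j^2$.

By the maximum principle, the tails of the series also tend to zero uniformly on each $D(z_k,r_k/10)$. Hence $\overline{\partial}u=H\,\overline{\partial}\,\widetilde{b}$ away from the centres, and $H^b:=\widetilde{b}H-u$ belongs to $\cA$ and satisfies the estimate. If $b$ is finitely supported, the sum is finite. Then $H^b$ extends meromorphically to $\C$, with finitely many poles, all among the $z_j$, and vanishes at infinity.
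\end{proof}

Apply the lemma to $H\in\cA_w$, with $b$ the indicator of $\{1,\dots,n\}$. For fixed $j$ one has $\operatorname{osc}_j(b)\leqslant1$, and $\operatorname{osc}_j(b)=0$ for large $n$. By dominated convergence $H^b\to H$. Thus,
\begin{equation}\label{eq:dense}
 \cR\textrm{ is dense in }\cA_w\,.
\end{equation}

\begin{lemma}\label{lem:sampling}
There are absolute constants $n_0$, $C$, and non-empty sets $\Lambda_j\subset D_j^\circ$ of at most $n_0$ points, such that
\[
 \|H\|_W^2\;\leqslant\;C\sum_jW_j^2\sum_{\zeta\in\Lambda_j}|H(\zeta)|^2
\]
whenever $H\in\cA_W$ and the weight satisfies $W_k\leqslant2W_j$ for $k\sim j$.
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be a maximal $\theta r_j$-separated subset of $D_j^\circ$, with $\theta\leqslant\frac{1}{200}$. For $z\in D_j^\circ$, \eqref{eq:maxprinc} gives $|H|\leqslant16\max_{k\sim j}|H|_k$ on $D(z,r_j/100)$. By Cauchy's estimate,
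\[
 |H|_j\;\leqslant\;\max_{\Lambda_j}|H|+C\theta\max_{k\sim j}|H|_k\,.
\]
Take weighted $\ell^2$-norms. The last term is absorbed if $\theta$ is a small enough absolute constant.
\end{proof}

All weights to which we apply Lemma \ref{lem:sampling} satisfy its hypothesis, because $(51/49)^8<2$.

\subsection{The model operator}~

Let $\Lambda$ be the disjoint union of the $\Lambda_j$. Let $\cH_0$ be the Hilbert space of functions on $\Lambda$ with
\[
 \|x\|^2\;:=\;\sum_jw_j^2\sum_{\zeta\in\Lambda_j}|x(\zeta)|^2\,,\qquad\textrm{and let}\qquad(N_0x)(\zeta)\;:=\;x(\zeta)/\overline{\zeta}\,.
\]
The operator $N_0$ is bounded and diagonal. By Lemma \ref{lem:sampling}, restriction to $\Lambda$ identifies $\cA_w$ with a closed subspace $\cE\subset\cH_0$. On $\cE$ consider the bounded operators
\[
 \Pi H:=H-H(0)\mathbf{1}\,,\qquad LH:=\frac{H-H(0)}{z}\,,\qquad T:=L^*\,.
\]
For $F,H\in\cE$ one has $\langle F,TH\rangle=\langle\Pi F,N_0H\rangle$. Therefore
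\begin{equation}\label{eq:TVN}
 T=VN_0|_\cE\,,\qquad\textrm{where}\quad\cV:=\overline{N_0\cE}\,,\quad V:=\Pi^*P_\cE|_\cV\,.
\end{equation}
Since $L\mathbf{1}=0$, the range of $T$ is orthogonal to $\mathbf{1}$. The next lemma shows that $T$ is nevertheless a relative perturbation of $N_0|_\cE$. From now on we assume
\begin{equation}\label{eq:delta}
 \sum_j\delta_j^p<\infty\quad\textrm{if }p<\infty\,,\qquad\delta_j\to0\quad\textrm{if }p=\infty\,.
\end{equation}

\begin{lemma}\label{lem:V}
Under \eqref{eq:delta}, the operator $V-\one:\cV\to\cH_0$ belongs to $\fS_p$, and $V$ is injective.
\end{lemma}

\begin{proof}
Let $\Delta\in\fS_p$ be the multiplication by $\delta_j$ on $\Lambda_j$. For $b_j:=1/\overline{z_j}$, both $\operatorname{osc}_j(b)$ and $|b_j-1/\overline{\zeta}|$, $\zeta\in\Lambda_j$, are at most $C\delta_j/\jb{z_j}$. For $H\in\cE$, Lemmas \ref{lem:multiply} and \ref{lem:sampling} give $H^b\in\cE$ and
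\[
 \|(\one-P_\cE)N_0H\|\;\leqslant\;\|N_0H-H^b\|\;\leqslant\;C\|H\|_{w\delta/\jb{z}}\;\leqslant\;C\|\Delta N_0H\|\,.
\]
So $(\one-P_\cE)|_\cV\in\fS_p$. As $\Pi^*-\one$ has rank one, the first claim follows.

Let now $Vv=0$. By Lemma \ref{lem:sampling} and completeness, $v(\zeta)=H(\zeta)/\overline{\zeta}$ for some $H\in\cA_{w/\jb{z}}$. If $F\in\cA_{w\jb{z}}$, then $zF\in\Pi\cE$, so $v\perp zF$. This reads
\begin{equation}\label{eq:orth}
 \sum_jw_j^2\sum_{\zeta\in\Lambda_j}\overline{F(\zeta)}H(\zeta)\;=\;0\qquad\textrm{for all }F\in\cA_{w\jb{z}}\,.
\end{equation}
It suffices to show that $H\in\cE$, for then \eqref{eq:orth} and \eqref{eq:dense} give $H=0$.

For $\tau\geqslant1$ let $\omega_j:=\min\{1,\tau/\jb{z_j}\}$ and $b_j:=\omega_j^2$. Then $\|H\|_{w\omega}<\infty$ and $\operatorname{osc}_j(b)\leqslant C\delta_j\omega_j^2$. Since $\jb{z_j}b_j\leqslant\tau^2/\jb{z_j}$, Lemma \ref{lem:multiply} with $W=w\jb{z}$ shows that $H^b\in\cA_{w\jb{z}}$. We use, in turn, Lemma \ref{lem:sampling}, \eqref{eq:orth} with $F=H^b$, and the Cauchy--Schwarz inequality with Lemma \ref{lem:multiply} for $W=w/\omega$:
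\[
 \|H\|_{w\omega}^2\;\leqslant\;C\sum_jw_j^2\sum_{\Lambda_j}b_j|H|^2
 \;=\;C\sum_jw_j^2\sum_{\Lambda_j}\overline{(b_jH-H^b)}\,H\;\leqslant\;C\|H\|_{w\omega\delta}\|H\|_{w\omega}\,.
\]
Thus $\|H\|_{w\omega}\leqslant C\|H\|_{w\omega\delta}$, with $C$ independent of $\tau$. Choose $j_0$ with $C\delta_j\leqslant\frac12$ for $j>j_0$. Absorbing those terms leaves $\|H\|_{w\omega}^2\leqslant C\sum_{j\leqslant j_0}w_j^2|H|_j^2$. Letting $\tau\to\infty$ gives $H\in\cE$.
\end{proof}

\begin{proposition}\label{prop:transfer}
Assume \eqref{eq:delta}, and let $N\in\mathcal{B}(\cH)$. Suppose that there are an isometry $J:\cH_0\to\cH$ and an operator $Y:\cH_0\to\cH$, bounded below, with $Y-J\in\fS_p$ and $NJ=YN_0$. Then the conclusion of Theorem \ref{thm:main}(ii) holds for $N$.
\end{proposition}

\begin{proof}
Since $L\cR_n\subset\cR_n$, the subspaces $\cE_n:=\cE\ominus\cR_n$ are invariant under $T$. They decrease to $\{0\}$ by \eqref{eq:dense}. For $\cV_n:=\overline{N_0\cE_n}$, \eqref{eq:TVN} gives $V\cV_n\subset\cE_n$. As $V$ is injective, the $\cV_n$ also decrease to $\{0\}$.

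Define $S_n$ to be zero on $(Y\cV_n)^\perp$, and
\[
 S_nYv\;:=\;(JV-Y)v\,,\qquad v\in\cV_n\,.
\]
Here $(JV-Y)|_\cV\in\fS_p$ and $P_{\cV_n}\to\mathbbm{O}$ strongly, so $\|S_n\|_p\to0$. The operator $A_n:=(\one+S_n)N$ satisfies $A_nJH=JVN_0H=JTH$ for $H\in\cE_n$.

The vector $F_n:=P_{\cE_n}\mathbf{1}$ is non-zero, because $\mathbf{1}\notin\cR_n$. For $k\geqslant1$,
\[
 \langle JF_n,A_n^kJF_n\rangle\;=\;\langle\mathbf{1},T^kF_n\rangle\;=\;\langle L\mathbf{1},T^{k-1}F_n\rangle\;=\;0\,.
\]
Take $S:=S_n$ and $f:=JF_n$ with $n$ large.
\end{proof}

\section{Loss of Krylov solvability under small perturbations}\label{sec:loss}

\subsection{Fitting the model to the spectrum}~

Let $N$ be as in Theorem \ref{thm:main}, and assume that $(\mathrm{D}_p)$ fails. Set
\[
 \Omega_0:=\{0\}\cup\{z\neq0\,|\,1/\overline{z}\in G\}\,,\qquad\Sigma:=\partial\Omega_0=\{z\neq0\,|\,1/\overline{z}\in\partial G\}\,.
\]
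Let $I$ be the set of isolated points of $\Sigma$, and $\Sigma':=\Sigma\setminus I$. Each point of $I$ has a punctured neighbourhood inside $\Omega_0$. So $\Omega:=\Omega_0\cup I$ is open and $\partial\Omega=\Sigma'$. Let $\Sigma_0$ be the union of $I$ and a countable dense subset of $\Sigma\setminus\overline{I}$.

\begin{lemma}\label{lem:geometry}
There is $\rho$ satisfying \eqref{eq:rho} and \eqref{eq:delta}, and an injective map $\xi:\Lambda\to\Sigma_0$, such that $|\xi(\zeta)-\zeta|\leqslant Cr_j$ for $\zeta\in\Lambda_j$ and all but finitely many $j$.
\end{lemma}

\begin{lemma}\label{lem:modes}
There is an orthonormal family $(x_\xi)_{\xi\in\Sigma_0}$ in $\cH$ with $\sum_\xi\|\overline{\xi}Nx_\xi-x_\xi\|\leqslant\frac12$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $(\mathbf{e}_\zeta)_{\zeta\in\Lambda}$ be the normalised canonical basis of $\cH_0$, and define
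\[
 J\mathbf{e}_\zeta:=x_{\xi(\zeta)}\,,\qquad Y_1\mathbf{e}_\zeta:=\overline{\xi(\zeta)}\,Nx_{\xi(\zeta)}\,,\qquad Y_2\mathbf{e}_\zeta:=\overline{\zeta/\xi(\zeta)}\;\mathbf{e}_\zeta\,.
\]
By Lemma \ref{lem:modes}, $J$ is an isometry and $\|Y_1-J\|_1\leqslant\frac12$. The entries of $Y_2$ are non-zero, and by Lemma \ref{lem:geometry} they equal $1+O(\delta_j)$ on $\Lambda_j$. So $Y_2$ is invertible and $Y_2-\one\in\fS_p$. Thus $Y:=Y_1Y_2$ is bounded below, $Y-J\in\fS_p$, and $NJ=YN_0$. Apply Proposition \ref{prop:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
Let $\gamma(z):=\min\{1,\dist(z,\Sigma)/\jb{z}\}$. From $|\lambda^{-1}-\mu^{-1}|=|\lambda-\mu|/|\lambda\mu|$ one gets $\gamma(z)\leqslant2\beta(1/\overline{z})$ on $\Omega_0\setminus\{0\}$. The failure of $(\mathrm{D}_p)$ thus gives
\begin{equation}\label{eq:gamma}
 \int_{\Omega_0}\gamma^{p-2}\frac{\ud^2z}{\jb{z}^2}<\infty\quad(p<\infty)\,,\qquad\gamma(z)\to0\textrm{ as }z\to\infty\textrm{ in }\Omega_0\quad(p=\infty)\,.
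\end{equation}

\emph{Step 1: the function $\rho$.} Tile $[-1,1]^2$ by four closed unit squares. For each $k\geqslant0$, tile the frame between $[-2^k,2^k]^2$ and $[-2^{k+1},2^{k+1}]^2$ by twelve closed squares of side $2^k$. Call these squares \emph{roots}. On a root of side $\ell$ one has $\ell\leqslant\jb{z}\leqslant4\ell$.

Let $\nu$ be a large absolute integer, specified in Step 4. Call a square \emph{rich} if, when it is cut into $(2\nu)^2$ equal subsquares, each has a point of $\Sigma$ in its interior. Starting from the roots, divide a square into four children whenever it is rich or meets $\Sigma'$, and repeat. Call \emph{nodes} all the squares so obtained, roots included, and \emph{leaves} those that are not divided. With $\ell(Q)$ the side of $Q$, set
\[
 \rho(z)\;:=\;\inf\{\ell(Q)+\dist(z,Q)\,|\,Q\textrm{ is a node}\}\,.
\]
This function is $1$-Lipschitz, is at most $\jb{z}$, and vanishes on $\Sigma'$. A point $z\in\Omega$ has a neighbourhood that meets $\Sigma$ at most in $z$, and no square inside that neighbourhood is divided. Hence $\rho(z)>0$, which proves \eqref{eq:rho}, and $z$ lies in a leaf. That leaf misses $\partial\Omega$, so it is contained in $\Omega$.

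\emph{Step 2: summability.} Let $Q\subset\Omega$ be a leaf with centre $z_Q$, and $\delta(Q):=\ell(Q)/\jb{z_Q}$. Since $Q$ is not rich, it contains a square of side $\ell(Q)/(4\nu)$, lying in $\Omega_0$, on which $\delta(Q)\leqslant C\gamma$. On $Q$ one has $\rho\leqslant\ell(Q)$. For $2\leqslant p<\infty$, \eqref{eq:gamma} now gives
\[
 \sum_j\delta_j^p\;\leqslant\;C\int_\Omega\Big(\frac{\rho}{\jb{z}}\Big)^{p-2}\frac{\ud^2z}{\jb{z}^2}\;\leqslant\;C\sum_{\textrm{leaves }Q\subset\Omega}\delta(Q)^p\;<\;\infty\,.
\]
For $p=\infty$ it gives $\delta_j\to0$ as $z_j\to\infty$. A bounded set contains only finitely many $z_j$ with $r_j$ above a given positive number. So \eqref{eq:delta} holds in both cases.

\emph{Step 3: reserving spectral points.} We assign to each divided node $Q$ a set of $\nu^2-1$ points of $\Sigma_0$ within distance $\ell(Q)$ of $Q$, in such a way that these sets are pairwise disjoint.

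Suppose first that $Q\cap\Sigma'=\emptyset$. Then $Q\cap\Sigma$ is finite, so $Q$ has finitely many descendants. Pass from $Q$ to its first child, and then repeatedly to the second child, until a leaf $Q^\flat$ is reached. The map $Q\mapsto Q^\flat$ is injective, since the path can be retraced from the leaf. The parent of $Q^\flat$ is rich, so the interior of $Q^\flat$ contains at least $\nu^2$ points of $I$. Assign $\nu^2-1$ of them to $Q$.

The unassigned points of $\Sigma_0$ still accumulate at every $s\in\Sigma'$. Indeed, some sequence of distinct points of $\Sigma_0$ converges to $s$. If infinitely many of them are assigned, they lie in infinitely many different leaves $Q^\flat$. The sides of these leaves tend to zero, and each has an unassigned point in its interior. The countably many nodes that meet $\Sigma'$ can therefore be served one after another.

\emph{Step 4: the map $\xi$.} By \eqref{eq:delta}, $\rho(z_j)\leqslant\jb{z_j}/100$ for all but finitely many $j$. For such $j$ choose a node $Q$ with $\ell(Q)+\dist(z_j,Q)<2\rho(z_j)$. Its root has side at least $\frac14(\jb{z_j}-2\rho(z_j))>4\rho(z_j)$. So $Q$ has a proper ancestor $Q(j)$, necessarily divided, with
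\[
 2\rho(z_j)\;\leqslant\;\ell(Q(j))\;<\;4\rho(z_j)\,,\qquad\dist(z_j,Q(j))\;<\;2\rho(z_j)\,.
\]
As the discs $D(z_j,r_j/4)$ are disjoint, a given node equals $Q(j)$ for at most $n_1$ indices, where $n_1$ is an absolute constant independent of $\nu$. Fix $\nu$ with $\nu^2\geqslant n_0n_1+2$. We can then send the points of the sets $\Lambda_j$ to distinct points assigned to the nodes $Q(j)$, leaving a spare point for every such node. There are infinitely many such nodes. Their spare points serve for the finitely many remaining $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:modes}]
We use two standard facts, which for normal $N$ follow from the spectral theorem. First, isolated spectral points of a subnormal operator are eigenvalues, and each eigenvector spans a reducing subspace \cite{Stampfli}. Second, if $\mu$ is a non-isolated boundary point of the spectrum of a bounded operator $N'$, then $(N'-\mu)y_n\to0$ for some orthonormal sequence $(y_n)$ \cite[Chapt.~XI, \S\S2 and 6]{Conway-FA}.

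For $\xi\in I$ the point $1/\overline{\xi}$ is isolated in $\sigma(N)$; let $x_\xi$ be a corresponding unit eigenvector. These vectors are orthogonal and span a reducing subspace. Let $N'$ be the part of $N$ in its orthogonal complement. For $\xi\in\Sigma_0\setminus\overline{I}$, the spectra of $N'$ and $N$ coincide near $1/\overline{\xi}$, which is a non-isolated boundary point. By the second fact, the remaining $x_\xi$ can be chosen inductively in that complement, each orthogonal to the previous ones and with arbitrarily small error.
\end{proof}

\subsection{Maximality of the Hilbert--Schmidt class}~

The last construction is a version of Berg's gradual exchange \cite{Berg}.

\begin{proof}[Proof of Theorem \ref{thm:compact}(iii)]
For $i\geqslant3$ let $m_i$ be the number of singular values of $S_0$ in $[3\cdot2^{-i},6\cdot2^{-i})$, so that $\sum_im_i4^{-i}=\infty$. Let $(\ell_k)_{k\geqslant0}$ list each number $2^i$ exactly $\lfloor m_i2^{-i}\rfloor$ times. Then $\sum_k1/\ell_k=\infty$. Set
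\[
 n_{-1}=n_0:=0\,,\quad n_{k+1}:=n_k+\ell_k\,,\qquad t_0:=1\,,\quad t_{k+1}:=(1-1/\ell_k)\,t_k\,,
\]
so that $t_k\to0$. Label an orthonormal basis of $\cH$ as $e^k_n$, with $k\geqslant0$ and $n_{k-1}\leqslant n\leqslant n_{k+1}$. Let $N:=\bigoplus_kt_kU_k$, where $U_k$ is the cyclic permutation $e^k_n\mapsto e^k_{n+1}$ of the $k$-th block. This operator is compact, normal, and injective.

For $n_k\leqslant n\leqslant n_{k+1}$ set
\[
 \varphi_n\;:=\;\cos\theta\;e^k_n+\sin\theta\;e^{k+1}_n\,,\qquad\theta:=\frac{\pi(n-n_k)}{2\ell_k}\,.
\]
The definitions agree at the endpoints, and the $\varphi_n$ are orthonormal. For $n_k\leqslant n<n_{k+1}$,
\[
 \|t_k\varphi_{n+1}-N\varphi_n\|\;\leqslant\;\Big(1+\frac\pi2\Big)\frac{t_k}{\ell_k}\;\leqslant\;\frac{3}{\ell_k}\,\|N\varphi_n\|\,,
\]
because $\|N\varphi_n\|\geqslant t_{k+1}\geqslant\frac78t_k$. Define $SN\varphi_n:=t_k\varphi_{n+1}-N\varphi_n$, and let $S$ vanish on the orthogonal complement of the vectors $N\varphi_n$.

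Both $N\varphi_n$ and its image lie in $\mathrm{span}\{e^k_{n+1},e^{k+1}_{n+1}\}$, and these planes are mutually orthogonal. So the $k$-th block contributes $\ell_k$ singular values to $S$, each at most $3/\ell_k$. By the choice of the $\ell_k$, $s_n(S)\leqslant s_n(S_0)$ for all $n$, and $\|S\|_{\mathrm{op}}\leqslant\frac38$. Finally, $A:=(\one+S)N$ maps $\varphi_n$ to a multiple of $\varphi_{n+1}$, whence $\varphi_0\perp\cK(A,A\varphi_0)$. Every two-sided ideal containing $S_0$ also contains $S$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}

For subnormal operators with dense range, and relative perturbations in $\fS_p$ with $p\geqslant2$, the stability question of \cite{CM} has a complete answer in terms of the spectrum. The $\mathscr{K}$-class condition asks that the origin belong to $G$. What is needed is only that $G$ be thick enough at the origin, in the sense of $(\mathrm{D}_p)$, and this allows ill-posed problems.

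The criterion also gives an a priori test for non-normal problems. To certify that $A$ is Krylov solvable, it suffices to write it in the form \eqref{eq:relative} with $S\in\fS_p$ and with an injective normal $N$ satisfying $(\mathrm{D}_p)$.

Two questions are not settled here. For $p<2$, condition $(\mathrm{D}_2)$ remains sufficient, but we do not claim that it is necessary. For reference operators that are not subnormal the spectrum alone cannot decide, since the compact weighted shift and the Volterra operator have the same spectrum and only the latter is Krylov solvable. Lemmas \ref{lem:volume} and \ref{lem:pencil} and Proposition \ref{prop:transfer} make no use of normality, and may serve as a starting point in that case.

\end{document}
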